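\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\tO}{\tilde O}
\newcommand{\tT}{\tilde\Theta}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{The Exact Exponent of Listing Every Connected Subgraph\\ and Induced Subgraph in CONGEST Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tight bounds for subgraph listing in the CONGEST model have been known for cliques and for a few other patterns. We determine, up to polylogarithmic factors, the randomized round complexity of listing the copies, and of listing the induced copies, of every fixed connected graph $H$ in an $n$-node network. Both results are cases of one formula, which applies to any fixed connected pattern of required edges and required non-edges. The main part is a family of optimal sublinear algorithms. The copies of a threshold graph $H$ can be listed in $\tO(n^{1-1/\tau})$ rounds, where $\tau$ is its fractional vertex cover number. The induced copies of a $p$-vertex graph without two disjoint non-edges can be listed in $\tO(n^{1-2/p})$ rounds. Both bounds are tight even in the CONGEST clique model. All remaining cases have complexity $\tT(n)$ or $\tT(n^2)$, according to a condition on distances in $H$. In particular, induced diamond listing takes $\tT(\sqrt n)$ rounds, improving the previous $\tO(n^{5/6})$ upper bound.
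\end{abstract}

\section{Introduction}

\paragraph{Background.}
A network can discover all copies of a small connected graph in a constant number of rounds if messages are unbounded. In the CONGEST model a link carries only $O(\log n)$ bits per round, and the cost of this local task is determined by how well the information can be distributed.

Izumi and Le Gall~\cite{IL} gave the first sublinear algorithm for listing triangles in this model. They also proved an $\Omega(n^{1/3}/\log n)$ lower bound (see also~\cite{PRS}), and showed that a sublinear algorithm must let some triangles be reported by nodes outside them. Their lower bound holds in the CONGEST clique model, where all pairs of nodes can communicate and where a matching algorithm was known~\cite{DLP}. It was later matched in the CONGEST model~\cite{CPZ,CS}. The clique $K_p$ behaves similarly: it takes $\tT(n^{1-2/p})$ rounds in both models~\cite{CCGL,FGKO}.

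\paragraph{Listing general patterns.}
Other patterns behave differently. Listing 4-cycles takes $\tT(n)$ rounds in CONGEST~\cite{EFFKO}, much more than in the clique model. For the induced diamond, which is $K_4$ minus an edge, Le Gall and Miyamoto~\cite{LM} proved bounds of $\tilde\Omega(\sqrt n)$ and $\tO(n^{5/6})$. These examples raise two questions. What is the exponent of a general pattern? For which patterns does every network list as fast as the clique model does in the worst case?

We treat ordinary and induced copies together. A \emph{pattern} is a pair $(H,J)$ of graphs on the same $p\ge2$ vertices, with $H$ connected and $E(H)\subseteq E(J)$. The edges of $J$ are the \emph{tested pairs}. An \emph{occurrence} in a graph $G$ is an injective map into $V(G)$ that sends the edges of $H$ to edges and the other tested pairs to non-edges. Ordinary copies correspond to $J=H$ and induced copies to $J=K_p$.

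\begin{definition}
Two disjoint tested pairs are \emph{tied} if a vertex of one is adjacent in $H$ to both vertices of the other. They are \emph{far} if every path of $H$ from one to the other has at least three edges. The pattern is \emph{tied} if all disjoint tested pairs are tied.
\end{definition}

Let $\tau(J)$ be the fractional vertex cover number of $J$: the minimum of $\sum_i x_i$ over $x\ge0$ with $x_i+x_j\ge1$ for all $ij\in E(J)$.

\paragraph{Technical contribution.}
We answer both questions for all connected patterns.

\begin{theorem}\label{th:main}
For every fixed pattern $(H,J)$, the randomized round complexity of listing its occurrences in the CONGEST model is $\tT(n^{\lambda})$, where
\[
\lambda=\begin{cases}
1-1/\tau(J)&\text{if the pattern is tied,}\\
2&\text{if some two tested pairs are far,}\\
1&\text{otherwise.}
\end{cases}
\]
\end{theorem}

In the clique model every pattern has complexity $\tT(n^{1-1/\tau(J)})$ (Section~\ref{sec:LB}). The two models thus have the same exponent exactly for tied patterns.

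Disjoint pairs fail to be tied precisely when they can be named $ab$ and $cd$ so that $ad,bc\notin E(H)$. Recall that a \emph{threshold graph} is a graph with no induced $2K_2$, $P_4$ or $C_4$. We obtain the following.

\begin{corollary}
Let $H$ be a fixed connected graph on $p\ge2$ vertices.
\begin{itemize}
\item Listing copies of $H$ has exponent $1-1/\tau(H)$ if $H$ is a threshold graph, $2$ if two edges of $H$ are at distance at least three, and $1$ otherwise.
\item Listing induced copies of $H$ has exponent $1-2/p$ if $H$ has no two disjoint non-edges, $2$ if two disjoint pairs of vertices are at distance at least three, and $1$ otherwise.
\end{itemize}
\end{corollary}

Table~\ref{tab} gives examples. Almost all graphs have diameter two and contain an induced $C_4$, so they have exponent $1$ in both senses.

\begin{table}[tb]
\centering
\begin{tabular}{lll}
\hline
Paper&Pattern&Rounds in CONGEST\\\hline
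\cite{IL,PRS,CS}&triangle&$\tT(n^{1/3})$\\
\cite{FGKO,CCGL}&$K_p$&$\tT(n^{1-2/p})$\\
\cite{EFFKO}&$C_4$&$\tT(n)$\\
\cite{LM}&induced diamond&$\tilde\Omega(n^{1/2})$, $\tO(n^{5/6})$\\\hline
This paper&induced $P_3$&$\tT(n^{1/3})$\\
&induced claw, paw or diamond&$\tT(n^{1/2})$\\
&$K_4$ with pendant edges at one vertex&$\tT(n^{3/5})$\\
&$K_s$ joined to $r\ge s$ independent vertices&$\tT(n^{1-1/s})$\\
&$P_4,P_5,C_5,C_6,C_7$, induced or not&$\tT(n)$\\
&$P_k$ $(k\ge6)$ and $C_k$ $(k\ge8)$, induced or not&$\tT(n^2)$\\\hline
\end{tabular}
\caption{Earlier listing bounds and some cases of Theorem~\ref{th:main}. The path $P_k$ has $k$ vertices.}\label{tab}
\end{table}

The main work is the upper bound for tied patterns. As in~\cite{CPZ,CS,CCGL}, we repeatedly split the graph into expanders, list the occurrences that meet them, and delete edges. For a clique, every vertex of the occurrence is adjacent to the edge being deleted. For a general pattern, parts of the occurrence can lie behind a bottleneck, and the deleted edge may be needed later to refute an occurrence. We deal with the first problem mainly through the order of deletion, which is governed by the potential $\sum_v\deg(v)^{3/2}$, and through two separate arguments when $\tau(J)=2$. We deal with the second by short labels on the remaining edges.

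\paragraph{Other related works.}
Several ingredients come from earlier work. Separating outside vertices by their number of neighbors in an expander, using several layers of expanders, and postponing edges that cannot be handled are ideas from~\cite{EFFKO,CCGL}. The paper~\cite{CCGL}, which is the closest to ours, also partitions inside and outside vertices at different rates. Choosing such rates by a fractional vertex cover comes from parallel join algorithms~\cite{AU,BKS}. A two-party analogue of our linear algorithm, for induced cycles of length at most seven, appears in~\cite{LM}. Our lower bounds adapt the information argument of~\cite{IL,PRS,FGKO} and the 4-cycle constructions of~\cite{DKO,EFFKO}.

Our upper bounds also apply to detection, but our lower bounds do not. Every fixed pattern can be detected in $n^{2-\Omega(1/p)}$ rounds~\cite{EFFKO}, and Theorem~\ref{th:main} shows that this bound does not extend to listing. Detection of short induced paths and cycles has been studied recently in~\cite{CE,Short}. We refer to~\cite{Survey} for a survey, and to~\cite{BG} for a classification of subquadratic patterns in the centralized setting.

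\section{Preliminaries}

\paragraph{Graph-theoretic notations.}
The network is a connected graph $G=(V,E)$ with $V=\{0,\dots,n-1\}$. We write $N(v)$ for the neighborhood of $v$, and $\vol(X)=\sum_{v\in X}\deg(v)$. When a map from the pattern is fixed, we identify the vertices of the pattern with their images. We call two of them \emph{$H$-adjacent} if they form an edge of $H$.

The notations $\tO(g)$ and $f\lesssim g$ hide factors polylogarithmic in $n$, which may depend on the pattern. We assume that $n$ is large and ignore rounding where it only affects constants.

\paragraph{Communication model.}
Each node knows $n$, its identifier and those of its neighbors. It has private randomness and unbounded computational power. In each round it sends one \emph{word} of $O(\log n)$ bits to each neighbor. In the CONGEST clique model it sends one word to every node.

\paragraph{Pattern listing.}
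Each node outputs a set of maps. The execution is correct if the union of these sets is the set of occurrences. An output thus specifies which tested pairs are edges. It suffices to output one map per copy, since a node can apply the automorphisms of the pattern itself. Our algorithms are correct with probability $1-1/n$. Our lower bounds hold for the worst-case number of rounds of algorithms that are correct with probability $2/3$.

\paragraph{Expanders.}
An \emph{expander} is a subgraph of conductance $1/\mathrm{polylog}(n)$. It has diameter $\tO(1)$. The next two facts hold with high probability. We use them in the form given in~\cite[Theorems 2.1 and 2.2]{CCGL}.

\begin{fact}[\cite{CS}]\label{f:dec}
Given $F\subseteq E$, in $O(n^{0.001})$ rounds one can partition $V$ into \emph{clusters} so that at most $|F|/100$ edges of $F$ join different clusters, and the edges of $F$ inside each cluster form an expander.
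\end{fact}

\begin{fact}[\cite{GKS,CS}]\label{f:route}
After $O(n^{0.001})$ rounds of preprocessing, an expander can deliver in $\tO(L)$ rounds any set of words for which each vertex of degree $d$ in the expander is the source and the destination of at most $Ld$ words.
\end{fact}

\begin{fact}[\cite{MPX}]\label{f:mpx}
For a constant $\beta>0$, in $O(\log n)$ rounds one can partition $V$ into parts so that each edge is cut with probability at most $\beta$ and, with high probability, each part induces a graph of diameter $O(\log n)$.
\end{fact}

Fix a time budget $R\ge n^{1/3}$. A \emph{team} with parameter $\delta$ consists of $P$ numbered machines in an expander, where a vertex of degree $d$ hosts $O(d/\delta)$ machines. Machines are addressed by renumbering the vertices by degree class, as in~\cite[Lemma 4.1]{CPZ}. The \emph{capacity} of the team is $K=R\delta$. By Fact~\ref{f:route}, a step in which every machine sends and receives $\tO(K)$ words takes $\tO(R)$ rounds. Hence each of the following takes $\tO(R)$ rounds.
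\begin{itemize}
\item \emph{Loading} $\tO(PK)$ words, of which a vertex of degree $d$ holds $\tO(Rd)$. Each word goes to a random machine.
\item \emph{Sorting} them and removing duplicates, by Batcher's network~\cite{Batcher} applied to blocks.
\item \emph{Multicasting} to known sets of receivers, if each machine supplies and requires $\tO(K)$ words. Each word follows a binary tree on its receivers.
\end{itemize}
If $K\ge n$, a table with one entry per vertex can likewise be assembled along a binary tree and given to all machines.

\paragraph{Random partitions.}
We use the following form of the grid scheme of~\cite{DLP,AU,BKS}.

\begin{lemma}\label{l:grid}
Suppose that a team has loaded a set $D$ of edges of maximum degree $\Delta_D$. For each vertex $i$ of a fixed graph $J$, let $X_i\subseteq V$, and let $q_i$ be a power of two, with $\prod_i q_i\lesssim P$. Let $e_{ij}$ count the edges of $D$ between $X_i$ and $X_j$, and assume that
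\[
\frac{e_{ij}}{q_iq_j}+\frac{\Delta_D}{\min\{q_i,q_j\}}+1\lesssim K\qquad\text{for all }ij\in E(J).
\]
Then in $\tO(R)$ rounds, with high probability, each map $\varphi$ with $\varphi(i)\in X_i$ for all $i$ is assigned to a machine that knows which of the pairs $\varphi(i)\varphi(j)$, $ij\in E(J)$, belong to $D$.
\end{lemma}

\begin{proof}
Independently for each $i$, split $X_i$ randomly into $q_i$ parts. Each vertex draws the necessary bits in advance. These bits, and its membership in the sets $X_i$, travel with its edges. A \emph{cell} is a choice of one part for each $i$. Give each machine $\tO(1)$ cells.

A sum of independent variables in $[0,b]$ with mean $\mu$ is $O(\mu+b\log n)$ with high probability. Expose a part of $X_i$. It has $\tO(e_{ij}/q_i+\Delta_D)$ edges to $X_j$, and each vertex has $\tO(\Delta_D/q_i+1)$ neighbors in it. Now expose a part of $X_j$. The same bound shows that $\tO(K)$ edges join the two parts. Send these edges to one cell containing both parts, and multicast them to the other such cells.
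\end{proof}

\section{Upper Bounds}

All occurrences can be listed in $O(n^2)$ rounds by collecting the graph at one node. The other upper bounds in Theorem~\ref{th:main} are as follows.

\begin{theorem}\label{th:tied}
The occurrences of a fixed tied pattern can be listed in $\tO(n^{1-1/\tau(J)})$ rounds.
\end{theorem}

\begin{theorem}\label{th:linear}
The occurrences of a fixed pattern with no far pairs can be listed in $\tO(n)$ rounds.
\end{theorem}

Theorem~\ref{th:tied} follows from four propositions. In each of them the pattern is tied and $u$ is a vertex adjacent in $H$ to all the others.

\begin{proposition}\label{p:large}
If $\tau(J)\ge5/2$, listing takes $\tO(n^{1-1/\tau(J)})$ rounds.
\end{proposition}
\begin{proposition}\label{p:four}
If $J=K_4$, listing takes $\tO(\sqrt n)$ rounds.
\end{proposition}
\begin{proposition}\label{p:pair}
If $J$ has a vertex cover $\{u,v\}$, listing takes $\tO(\sqrt n)$ rounds.
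\end{proposition}
\begin{proposition}\label{p:three}
If $J=K_3$, listing takes $\tO(n^{1/3})$ rounds.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:tied}]
Let $u$ have maximum degree in $H$. If $u$ is not adjacent to all other vertices, there is a path $u,y,z$ with $uz\notin E(H)$. By maximality, $u$ has a neighbor $x\ne y$ that is not adjacent to $y$. Then $ux$ and $yz$ are not tied, a contradiction.

If $J-u$ has no edge, the pattern is a star and its center lists it without communication. If $J-u$ has two disjoint edges, or if it has a triangle and $p\ge5$, then $J$ contains a triangle and an edge disjoint from it. In that case $\tau(J)\ge5/2$ and Proposition~\ref{p:large} applies. If $J-u$ has a triangle and $p=4$, then $J=K_4$ and $\tau(J)=2$. Otherwise the edges of $J-u$ form a star, with center $v$ say. Then either $J=K_3$ and $\tau(J)=3/2$, or $p\ge4$ and $\tau(J)=2$. Propositions~\ref{p:four}--\ref{p:three} cover these cases.
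\end{proof}

\subsection{Deleting edges safely: Proof of Theorem~\ref{th:linear}}

Our algorithms run in $\tO(1)$ stages and delete edges from a \emph{current graph}, initially $G$. From now on $N$, $\deg$ and $\vol$ refer to the current graph. Deleted links remain available for communication.

A deleted edge must not be mistaken for a non-edge. Call an injective map a \emph{candidate} if it sends the edges of $H$ to edges of $G$. All candidates are initially \emph{live}, and each stage has a rule by which some live candidates \emph{expire}. We ensure three properties.
\begin{itemize}
\item[(P1)] If a stage deletes a tested pair of a live candidate, that candidate expires in this stage.
\item[(P2)] If the $H$-edges of a candidate are current, labels of $\tO(1)$ bits on these edges determine whether it is live.
\item[(P3)] An occurrence is output no later than the stage in which it expires, or at the end if it never expires.
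\end{itemize}
Labels always travel with their edges. By (P1), a live candidate is an occurrence in $G$ exactly when it is one in the current graph. Nodes output only live candidates whose tested pairs they have all verified. Properties (P1)--(P3) therefore imply correctness.

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Let $m$ be the current number of edges, computed in $O(n)$ rounds. Each node learns the adjacency lists of its neighbors, with the degrees of the vertices in them, in $\tO(n)$ rounds. Apply Fact~\ref{f:dec} to the current graph. A cluster takes part if it has a vertex of internal degree at least $m/(8n)$, and one such vertex becomes its leader.

Each participating cluster goes through $c=0,\dots,n-1$. If it has a member within distance two of $c$ whose load is below $16n$, it assigns $c$ to one such member, whose load increases by $\deg(c)$. This takes $\tO(1)$ rounds for each $c$. Every member then obtains its assigned lists from its neighbors and sends them to the leader. Loads are at most $17n$, and the leader receives at most $2m$ edges. By Fact~\ref{f:route} this takes $\tO(n)$ rounds.

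The \emph{core} of the cluster consists of the members whose final load is below $16n$. The leader has the list of every vertex within distance two of the core. A live candidate expires if one of its tested pairs lies in a core. Since no pairs are far, each of its tested pairs then has an end whose list the leader knows. This gives (P3). We delete all edges inside cores and record in the labels the core of each endpoint. This gives (P1) and (P2).

At most $m/(8n)$ members of a participating cluster $C$ lie outside its core, and each has at most $|C|$ edges inside $C$. The other clusters contain at most $m/16$ edges in total. So at most $m/100+m/8+m/16<m/2$ edges remain. After $O(\log n)$ stages no edge, and hence no live candidate, remains.
\end{proof}

\subsection{Collecting edges in the clusters}\label{sub:stage}

This subsection describes the part of a stage shared by Propositions~\ref{p:large}--\ref{p:pair}.

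\paragraph{Key definitions and outline.}
We may assume that the network has diameter $O(\log n)$, with $n$ now an upper bound on its size. Indeed, Fact~\ref{f:mpx} with $\beta=1/p^2$ keeps a given occurrence in one part with probability at least $1/2$. We run the algorithm in the subgraph induced by each part, and repeat $O(\log n)$ times.

Let $\tau=\tau(J)$, which is $2$ or at least $5/2$. In Proposition~\ref{p:pair} we simply take $\tau=2$. Set
\[
R=n^{1-1/\tau},\qquad \rho=n/R,\qquad
\gamma=\begin{cases}0&\text{if }\tau=2,\\ 1/2&\text{if }\tau\ge5/2.\end{cases}
\]
Then $n=\rho^\tau$, $\rho\le R$ and $\rho^\gamma\le\rho^{\tau-2}=R^2/n$. Let $R_1=R\log^\kappa n$ for a large constant $\kappa$.

A vertex is \emph{high} if its current degree exceeds $R$, and \emph{low} otherwise. We write $X^{\rm hi}$ and $X^{\rm lo}$ for the high and low vertices of a set $X$.

The simplest way to learn edges is to \emph{exchange lists}. A vertex $v$ sends a list of at most $R$ of its neighbors to a neighbor $y$, and $y$ replies with its own edges to the vertices on the list. This takes $\tO(R)$ rounds.

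Stages continue while there are more than $R$ high vertices. Afterwards, each low vertex exchanges its whole adjacency list with all its neighbors, and each high vertex does so with its list of high neighbors. Every vertex then knows all current edges in its neighborhood, so the image of $u$ outputs each remaining live occurrence.

A stage selects one degree class and decomposes the edges that meet it. The vertices of this class serve as machines. An outside vertex with enough links to a cluster sends it its edges, and is called \emph{covered}. The other outside vertices have few links to the cluster, so short lists describe their interaction with it. Figure~\ref{fig} gives the details.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\begin{enumerate}
\item Choose $\Delta\in\{R,2R,4R,\dots\}$ so that $A=\{v:\Delta<\deg(v)\le2\Delta\}$ maximizes $|A|\Delta^{1+\gamma}$. Put $M=|A|\Delta$ and $W=\vol(V^{\rm hi})$. Apply Fact~\ref{f:dec} to the set $F$ of current edges meeting $A$. Steps 2--5 run for all clusters $C$ in parallel.
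\item Let $A_C$ consist of the vertices of $A\cap C$ with at least half of their edges inside $C$, and put $P=|A_C|$. If $P<M/(n\log n)$, the cluster is idle. Let $E_C$ be the set of edges inside $C$ that meet $A_C$, and let $w(v)$ be the degree of $v$ in $E_C$.
\item Let $B$ consist of those $v\in C$ with $w(v)\ge M/(n\log n)$ and, if $v$ is high, also $w(v)\ge \deg(v)M/(W\log n)$. Call $C$ \emph{rich} if $|B^{\rm hi}|>R$. If $\tau<3$ and $C$ is not rich, the pairs with both ends in $V^{\rm lo}\setminus B$ are \emph{omitted}. Let $D$ be the set of current edges that are not omitted.
\item Set $S=B$ and declare the vertices of $B$ covered. Write $s(y)=|N(y)\cap S|$. Repeat $\lceil\log n\rceil+1$ times:
\begin{itemize}
\item Each uncovered $y$ with $s(y)\ge\max\{1,\deg(y)/R_1\}$ asks each neighbor in $S$ to accept $\lceil2\deg_D(y)/s(y)\rceil$ edges.
\item A vertex $b\in S$ accepts all requests if they total at most $R_1w(b)$. Otherwise it leaves $S$.
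\item If at least half of the requests of $y$ are accepted, $y$ sends all its edges in $D$ and becomes covered.
\end{itemize}
\item For $a\in S$, let $\nu(a)$ count its uncovered neighbors. The \emph{core} is $Q=\{a\in S:\nu(a)\le\min\{R,w(a)\}\}$. Each $a\in Q$ exchanges its list of uncovered neighbors with them, and so learns the edges among them.
\item Each vertex tells its neighbors whether it is high and which sets $B,Q$ contain it. The following lists are exchanged.
\begin{itemize}
\item[(a)] Each low vertex exchanges $N(v)$ with all its neighbors.
\item[(b)] If $C$ is not rich, each $v\in B$ exchanges $N(v)\cap B^{\rm hi}$ with all its neighbors.
\item[(c)] Each $y$ that is uncovered for $C$ exchanges $N(y)\cap S$ with its neighbors in $S$.
\end{itemize}
\end{enumerate}
\end{minipage}}
\caption{The common part of a stage. Being covered is relative to a cluster.}\label{fig}
\end{figure}

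\paragraph{Analysis.}
Write $t=\Delta/R\in[1,\rho]$ and $\sigma=|A|/n$. For a non-idle cluster, write $\pi=P/|A|$. Such a cluster has more than $\Delta/2$ vertices, so there are at most $2n/\Delta$ of them. We have
\[
M/2\le|F|\le2M,\qquad \sum_{v\in C}w(v)\le4P\Delta=4\pi M.
\]
The vertices of $A_C$ form a team of capacity $K=R\Delta\ge n$.

In Lemma~\ref{l:size}, and in all estimates of the number of edges that escape deletion, the factors hidden by $\lesssim$ do not depend on $\kappa$.

\begin{lemma}\label{l:size}
We have $R^2\le W\lesssim M\min\{t^\gamma,\sigma^{-1/3}\}$. Every non-idle cluster satisfies
\[
\pi\gtrsim \Delta/n,\qquad |B|\lesssim\pi n,\qquad \vol(B^{\rm hi})\lesssim\pi W,\qquad |D|\lesssim PK,
\]
and $\deg(v)\lesssim t^\gamma w(v)$ for $v\in B^{\rm hi}$.
\end{lemma}

\begin{proof}
There are more than $R$ high vertices, so $W\ge R^2$. A class with threshold $\Delta'$ and $n'$ vertices satisfies $n'\Delta'^{1+\gamma}\le|A|\Delta^{1+\gamma}$. Therefore
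\[
n'\Delta'\le M(\Delta/\Delta')^\gamma\le Mt^\gamma
\quad\text{and}\quad
n'\Delta'\le M(n'/|A|)^{\gamma/(1+\gamma)}\le M\sigma^{-1/3}.
\]
Summing over the $O(\log n)$ classes bounds $W$. The bound on $\pi$ is the condition in Step~2. The bounds on $|B|$, $\vol(B^{\rm hi})$ and $\deg(v)$ follow from Step~3 and $\sum w(v)\le4\pi M$.

It remains to bound $|D|$. The edges with a high end number at most
\[
W\lesssim Mt^\gamma\lesssim P\Delta\,(\rho/t)\,t^\gamma\le PK.
\]
The edges at $B^{\rm lo}$ number at most $R|B|\le4PK$, since $w\ge1$ on $B$. At most $nR$ further edges belong to $D$, and only when $C$ is rich or $\tau\ge3$. It suffices to show that $n\lesssim P\Delta$ in these cases. If $C$ is rich, then
\[
R^2\le\vol(B^{\rm hi})\lesssim\pi W\lesssim P\Delta\,t^\gamma\le P\Delta\,R^2/n.
\]
If $\tau\ge3$, then $P\Delta=\pi M\gtrsim(t/\rho)R^2/t^\gamma\ge R^2/\rho\ge n$.
\end{proof}

\begin{lemma}\label{l:import}
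The steps in Figure~\ref{fig} take $\tO(R)$ rounds and have the following properties.
\begin{enumerate}
\item An uncovered vertex $y$ with $s(y)>0$ is high, and $s(y)<\deg(y)/R_1\le R$.
\item For large enough $\kappa$, all but $|F|/4$ edges of $F$ lie inside cores.
\item In $\tO(R)$ rounds the team of $C$ loads a set $D^*\subseteq D$ containing every edge of $D$ that has a covered end or whose ends have a common neighbor in $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
All edges from $y$ to $B$ belong to $D$, so $s(y)\le\deg_D(y)$. A request of $y$ is therefore at most $3\deg_D(y)/s(y)\le3R_1$. A link directed to $b$ serves only the cluster of $b$, so each iteration takes $\tO(R)$ rounds. A vertex that makes requests either becomes covered or loses more than half of its neighbors in $S$. No vertex is thus eligible to make requests at the end. This proves (1). All lists in Steps 5 and 6 have length at most $R$.

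For (2), first consider the edges of $F$ outside all sets $E_C$. At most $|F|/100$ of them join different clusters. Each of the others meets a vertex of $A$ with more external than internal edges, so there are at most $2|F|/100$ of these. The sets $E_C$ of idle clusters contain at most $(2n/\Delta)\cdot2\Delta\cdot M/(n\log n)=4M/\log n$ edges in total. The vertices rejected in Step~3 have total weight $w$ at most $2M/\log n$.

The requests in one iteration of Step~4 total at most $6|D|$. The vertices leaving $S$ in it thus have weight at most $6|D|/R_1$. Over all iterations and clusters, this weight is $\lesssim MR/R_1$ by Lemma~\ref{l:size}.

By (1), $\sum_{a\in S}\nu(a)\le W/R_1$. A vertex $a\in S\setminus Q$ satisfies $w(a)\le2\nu(a)|C|/R$, because $w(a)\le|C|$ and $|C|\ge R/2$. Over all clusters these vertices have weight at most
\[
\frac{2nW}{RR_1}\lesssim \frac{M\rho^\gamma n}{RR_1}\le \frac{MR}{R_1}.
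\]
This proves (2).

For (3), a vertex $b\in B$ holds its own $\tO(Rw(b))$ edges and $\tO(R_1w(b))$ accepted edges. If it is in the core, it also holds at most $\nu(b)^2\le Rw(b)$ edges from Step~5. These data total $\tO(PK)$ and can be loaded. An edge whose ends have a common neighbor in $Q$ either has a covered end or was learned in Step~5.
\end{proof}

The next lemma shows that the team is large enough for the listing task, although most of the occurrence may lie outside the cluster.

\begin{lemma}\label{l:list}
In $\tO(R)$ further rounds, the network outputs every live occurrence with the following property. Some tested pair $\{a,b\}$ lies in a core $Q$, and every tested pair disjoint from it has a covered end, or has both ends $H$-adjacent to $a$, or has both ends $H$-adjacent to $b$.
\end{lemma}

\begin{proof}
If $u$ is low, or if every tested pair avoiding $u$ has a low end, then $u$ verifies the occurrence by Step~6(a). We may thus assume that $u$ lies in a triangle of $J$ whose vertices are all high. There are two cases.
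\begin{itemize}
\item[(I)] Some tested pair with two high ends is disjoint from $\{a,b\}$.
\item[(II)] No such pair exists. Then $a$ and $b$ both lie in the high triangle.
\end{itemize}

Suppose that (II) holds and $C$ is not rich. If $u\in\{a,b\}$, say $u=a$, then every tested pair avoiding $u$ contains $b$ or a low vertex. Steps 6(a) and 6(b) reveal all these pairs to $u$. If $u\notin\{a,b\}$, then $u,a,b$ are the only high vertices of the occurrence, since $u$ is adjacent to all others. Step~6(b) tells $u$ whether $ab$ is an edge. In both situations $u$ outputs the occurrence.

We are left with (I), and with (II) for a rich cluster. No tested pair is then omitted. Indeed, in case (I) an omitted pair would be the third edge of a matching in $J$, which forces $\tau\ge3$. By Lemma~\ref{l:import}(3), each tested pair is a current edge exactly when it belongs to $D^*$. All machines are given the table of covered vertices. A machine can therefore check, for any candidate assigned to it, that the hypothesis of the lemma holds and that no tested pair is omitted. It outputs only candidates that pass this check. It remains to apply Lemma~\ref{l:grid}.

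Assign $Q^{\rm hi}$ or $Q^{\rm lo}$ as the set $X_i$ for each of $a,b$, and $V^{\rm hi}$ or $V^{\rm lo}$ for each other vertex. There are $O(1)$ assignments corresponding to the remaining cases, and we treat them in turn. Let $x$ be an optimal fractional vertex cover of $J$. Put $r_i=\max\{1,\vol(X_i)/K\}$, and let $q_i$ be $r_i^{x_i}$ rounded up to a power of two. For a tested pair $ij$,
\[
e_{ij}\le K\min\{r_i,r_j\}\le Kq_iq_j,
\]
and $\Delta_D\le n\le K$. So we only need to prove that $\prod_i r_i^{x_i}\lesssim P$.

Put $h=W/K$, $\ell=nR/K=\rho/t$ and $g=\max\{h,\ell\}\ge1$. By Lemma~\ref{l:size}, the volumes of $V^{\rm hi},V^{\rm lo},Q^{\rm hi},Q^{\rm lo}$, divided by $K$, are $\lesssim h,\ell,\pi h,\pi\ell$ respectively. The same lemma gives $\pi\ell\gtrsim1$ and
\[
1/t\le h\lesssim\sigma\rho\min\{t^\gamma,\sigma^{-1/3}\}.
\]
Consequently
\[
h^\tau\lesssim\sigma^{2\tau/3}n\le|A|
\qquad\text{and}\qquad
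th\,\ell^{\tau-1}\lesssim\sigma n\,t^{2+\gamma-\tau}\le|A|.
\]
Define $h^*=h$ if $h\ge\ell$, and $h^*=th$ otherwise. Then $h^*\ge\max\{1,h\}$, and the last display gives
\begin{equation}\label{eq:key}
\pi h^*g^{\tau-1}\lesssim P.
\end{equation}

Write $\prod_i r_i^{x_i}=g^\tau\prod_i(r_i/g)^{x_i}$. Every $r_i$ is $\lesssim g$. If both ends of a tested pair satisfy $r_i\lesssim\theta g$ with $\theta\le1$, their two factors contribute $\lesssim\theta$, because $x_i+x_j\ge1$.

In case (I), the pair $ab$ contributes $\lesssim\pi$, since $\pi g\gtrsim1$. The disjoint high pair contributes $\lesssim\max\{1,h\}/g$. The product is thus $\lesssim\pi h^*g^{\tau-1}$.

In case (II), the pair $ab$ contributes $\lesssim\max\{1,\pi h\}/g$. If $h\ge\ell$, then $\pi h\gtrsim1$. Otherwise, richness gives $R^2\lesssim\pi W$, that is, $\pi th\gtrsim1$. Either way $\max\{1,\pi h\}\lesssim\pi h^*$, and the product is again $\lesssim\pi h^*g^{\tau-1}$. Inequality~\eqref{eq:key} completes the proof.
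\end{proof}

\begin{lemma}\label{l:stages}
If every stage deletes at least half of its set $F$, there are $O(\log^2n)$ stages.
\end{lemma}

\begin{proof}
Let $\Psi=\sum_{v\in V^{\rm hi}}\deg(v)^{1+\gamma}$. By the choice of $\Delta$, we have $\Psi=O(M\Delta^\gamma\log n)$. A vertex of $A$ that loses $j$ edges lowers $\Psi$ by at least $j\Delta^\gamma$. Each stage therefore multiplies $\Psi$ by at most $1-\Omega(1/\log n)$. Initially $\Psi\le n^{5/2}$.
\end{proof}

\subsection{Patterns with $\tau\ge5/2$: Proof of Proposition~\ref{p:large}}

After Figure~\ref{fig} and Lemma~\ref{l:list}, delete each edge inside a core, unless its ends have a common neighbor that is uncovered for that cluster. The ends learn this from Step~6(c).

A live candidate expires if it has a tested pair $\{a,b\}$ in a core such that all its vertices $H$-adjacent to both $a$ and $b$ are covered for that cluster. Property (P1) is immediate. For (P2), the label of an edge records, for each stage, the cores of its ends and whether each end was covered for the cluster of the other.

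For (P3), take a tested pair $\{c,d\}$ disjoint from $\{a,b\}$. The two pairs are tied. Either $a$ or $b$ is $H$-adjacent to both $c$ and $d$, or one of $c,d$ is $H$-adjacent to both $a$ and $b$ and is therefore covered. Lemma~\ref{l:list} applies.

It remains to count the edges that are spared. In one cluster, Lemma~\ref{l:import}(1) bounds their number by
\[
\sum_{y\text{ uncovered}}s(y)^2\le\frac{1}{R_1^2}\sum_{y\in V^{\rm hi}}\deg(y)^2\le\frac{\sqrt n\,\Psi}{R_1^2}\lesssim\frac{M\sqrt{n\Delta}}{R_1^2}.
\]
There are at most $2n/\Delta$ non-idle clusters and $\Delta\ge R$. The total is thus
\[
\lesssim M\sqrt\rho\,\frac{n}{R_1^2}=M\rho^{5/2-\tau}(R/R_1)^2\le M(R/R_1)^2.
\]
For large $\kappa$ this is at most $|F|/4$. By Lemma~\ref{l:import}(2), at least half of $F$ is deleted, and Lemma~\ref{l:stages} finishes the proof.\qed

\medskip
This count explains the choice $\gamma=1/2$. Lemma~\ref{l:import} needs the chosen class to carry enough of the volume. The count above needs it to carry enough of the sum of squared degrees. The exponent $3/2$ meets both requirements when $\tau\ge5/2$. For $\tau=2$ we need other arguments.

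\subsection{Patterns with $\tau=2$: Proofs of Propositions~\ref{p:four} and~\ref{p:pair}}

Here $R=\rho=\sqrt n$ and $\gamma=0$. Thus $W\lesssim M$, and $w(v)\gtrsim\deg(v)>R$ for $v\in B^{\rm hi}$. Both algorithms delete all edges inside cores.

\begin{proof}[Proof of Proposition~\ref{p:four}]
Before the first stage, apply Fact~\ref{f:dec} to $E$, then to the edges between clusters, and so on. This partitions $E$ into expanders, arranged in $O(\log n)$ layers of vertex-disjoint ones. A vertex is \emph{strong} in such an expander if it has more than $R$ edges in it. Two vertices are \emph{linked} if they are strong in a common expander.

For each layer, a strong vertex tells its neighbors the name of its expander, and any other vertex tells them its edges in that layer. If $y,z\in N(u)$ are not linked, $u$ now knows whether $yz\in E$.

We add one step to each stage, after Figure~\ref{fig}. For an expander $X$ of the layers, let $Z_X$ be the set of its strong vertices that are currently high. For each core $Q$ meeting $Z_X$, do the following.
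\begin{itemize}
\item If $|Q\cap Z_X|\ge\vol(Z_X)/(RR_1)$, divide the current adjacency lists of $Z_X$ evenly among the vertices of $Q\cap Z_X$. We say that the cluster has \emph{fetched} $Z_X$.
\item Otherwise, mark the vertices of $Q\cap Z_X$.
\end{itemize}
Afterwards, remove all marked vertices from the cores.

To implement the step, view $Z_X$ as a team in $X$ with capacity $R^2=n$. Its members share a table of their degrees and cores, from which they compute the division. Each supplies at most $n$ edges and receives $\tO(n)$, so a multicast takes $\tO(R)$ rounds. A receiver $v$ is in $B^{\rm hi}$, so it holds $\tO(Rw(v))$ edges, which can be added to $D^*$. Fetched vertices can then be treated as covered in Lemma~\ref{l:list}.

Each cluster has $\lesssim W/(RR_1)$ marked vertices. Their total weight over all clusters is $\lesssim nW/(RR_1)\lesssim MR/R_1$. Hence at least half of $F$ is still deleted, and Lemma~\ref{l:stages} applies.

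A live candidate expires if two of its vertices $a,b$ lie in a common core. Labels recording cores give (P1) and (P2). For (P3), suppose first that $u\in\{a,b\}$. Then $u$ is $H$-adjacent to both other vertices, and Lemma~\ref{l:list} applies.

Otherwise the occurrence is $\{u,a,b,c\}$, and Lemma~\ref{l:list} applies if $u$ is covered or $c$ is fetched. Suppose that neither holds. Then $u$ knows whether $ab$ is an edge, by Step~6(c). Take $z\in\{a,b\}$. If $z$ and $c$ were linked and both high, they would belong to a common $Z_X$, and this set would have been fetched because $z$ is unmarked. So they are not linked, or one of them is low. In either case $u$ knows whether $zc$ is an edge. Thus $u$ outputs the occurrence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:pair}]
An ordered edge $(u,v)$ of $G$ is \emph{served} when some node knows the original sets $N_G(u)$ and $N_G(u)\cap N_G(v)$. That node can list all occurrences that map the vertex cover to $(u,v)$. We serve every ordered edge directly, without using (P1)--(P3).

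We maintain the following invariant for each unserved $(u,v)$. The vertex $u$ has lost no edge, and it knows the set
\[
Y(u,v)=\{b\in N_G(u): vb\text{ has been deleted}\},
\]
which has gained at most $R$ elements per stage.

If $u$ or $v$ is low, Step~6(a) and $Y(u,v)$ let $u$ serve the pair. Among the other unserved pairs, a cluster takes those with $u\in Q$, and those with $v\in Q$ and $u$ covered. Both ends know whether this happens. By Lemma~\ref{l:import}(3), $D^*$ contains all edges at $u$ and all current edges from $v$ to $N(u)$. It suffices to bring together the edges of $D^*$ at $u$ and at $v$, and the set $Y(u,v)$.

One end of the pair lies in $Q^{\rm hi}$ and the other in $V^{\rm hi}$. Split these two sets into about $\max\{1,\vol(Q^{\rm hi})/K\}$ and $\max\{1,h\}$ random parts, where $h=W/K\lesssim|A|/R$. Since $\pi\gtrsim1/R$, we have $h\lesssim P$. Also $\pi h^2\lesssim\pi|A|=P$. The number of cells is therefore
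\[
\lesssim\max\{1,\pi h\}\max\{1,h\}\lesssim P.
\]
Apply Lemma~\ref{l:grid} to two disjoint edges, leaving one end of each unpartitioned. Every cell obtains all the $\tO(K)$ edges of $D^*$ at its two parts.

The end of the pair in $Q$ obtains $Y(u,v)$, across the edge $uv$ if necessary. A vertex $z\in Q^{\rm hi}$ then holds $\tO(R\deg(z))=\tO(Rw(z))$ words, which can be loaded. There are $\lesssim\vol(Q^{\rm hi})\lesssim P\Delta$ pairs. Sort them by cell, and copy a cell with $j$ pairs to $\lceil j/\Delta\rceil$ machines. There are $\tO(P)$ copies in total. Each copy takes at most $\Delta$ pairs with their sets $Y$, which amounts to $\tO(K)$ words, and serves them.

Now delete the edges inside cores. If $(u,v)$ is still unserved, then $u$ is in no core and loses no edge. If $v$ loses an edge, then $v\in Q$ for a cluster for which $u$ is uncovered. Step~6(c) tells $u$ the at most $R$ new elements of $Y(u,v)$. The invariant is preserved. Lemmas~\ref{l:import} and~\ref{l:stages} bound the number of stages, and the final exchange of lists lets $u$ serve its remaining pairs.
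\end{proof}

\subsection{Patterns on three vertices: Proof of Proposition~\ref{p:three}}

For $H=K_3$ this is the theorem of~\cite{CS}. The following version of the argument in~\cite{CPZ,CS} also covers the induced path.

Let $R=n^{1/3}$, and again call a vertex low if its current degree is at most $R$. In each stage the low vertices exchange their lists, so every live occurrence with a low vertex is output by $u$. Apply Fact~\ref{f:dec} to the current graph. The core $Q$ of a cluster consists of its high vertices with at least half of their edges inside it. Let $D$ be the set of edges meeting $Q$, and put $k=|Q|$ and $\mu=\vol(Q)\ge kR$. The set $D$ determines all three pairs of any triple with two vertices in $Q$.

If some $v\in Q$ has degree at least $\mu/R$, it collects $D$ in $\tO(R)$ rounds. Otherwise $D$ has maximum degree at most $\max\{\mu/R,k\}=\mu/R$. Put $\delta=\mu/(4k)$, and let each vertex of $Q$ with internal degree $d$ host $\lfloor d/\delta\rfloor$ machines. This gives a team with $k\le P\le4k$. Take $X_i=V$ and $q_i=q=\Theta(k^{1/3})=O(R)$. Then
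\[
\mu/q^2+\mu/(Rq)+1=O(R\delta),
\]
so Lemma~\ref{l:grid} applies. The cluster outputs all live occurrences with two vertices in $Q$.

Delete the edges inside cores and the edges at low vertices. A candidate expires if it has a low vertex or two vertices in one core, so (P1)--(P3) hold. A remaining edge joins two clusters or meets a vertex with more external than internal edges. At most a $3/100$ fraction of the edges remains, and $O(\log n)$ stages suffice.\qed

\section{Lower Bounds}\label{sec:LB}

The following theorem completes the proof of Theorem~\ref{th:main}.

\begin{theorem}\label{th:LB}
Listing the occurrences of a fixed pattern requires
\begin{enumerate}
\item $\Omega(n^{1-1/\tau(J)}/\log n)$ rounds if $\tau(J)>1$, even in the CONGEST clique model;
\item $\Omega(n/\log n)$ rounds in CONGEST if the pattern is not tied;
\item $\Omega(n^2/\log n)$ rounds in CONGEST if two tested pairs are far.
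\end{enumerate}
\end{theorem}

Each output asserts, for each of its tested pairs, whether that pair is an edge. All three parts bound the number of such assertions that can be correct.

\begin{lemma}\label{l:guess}
Let $Z$ be a uniformly random bit string. A party holds information independent of $Z$ and receives a $b$-bit message, which may depend on everything. The probability that it asserts values for at least $k$ coordinates of $Z$, all correctly, is at most $2^{b-k}$.
\end{lemma}

\begin{proof}
Fix the independent information. Each possible message determines the assertions. If they concern at least $k$ coordinates, they are correct with probability at most $2^{-k}$. Take a union bound over the messages.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:LB}]
Let the algorithm use $T$ rounds.

\emph{Part 1.} Write $\tau=\tau(J)$. We first recall a counting bound in the style of~\cite{FK}. If $F$ is a set of pairs of vertices, at most $(2|F|)^\tau n^{p-2\tau}$ maps send all tested pairs into $F$. To see this, take a fractional matching $y$ of $J$ with value $\tau$, which exists by duality. Give each vertex $i$ the weight $1-\sum_{e\ni i}y_e$. These weights sum to $p-2\tau$, and together with $y$ they cover each vertex exactly once. By Shearer's inequality, the entropy of a uniformly random such map is at most $\tau\log(2|F|)+(p-2\tau)\log n$.

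With probability $1-o(1)$, the random graph $G(n,1/2)$ is connected and has $\Omega(n^p)$ occurrences. In a correct execution some node then outputs $\Omega(n^{p-1})$ of them. By the counting bound, it makes assertions about $\Omega(n^{2-1/\tau})$ pairs. Its input and all the messages it receives have $O(n+Tn\log n)$ bits. Lemma~\ref{l:guess} and a union bound over the nodes give $n+Tn\log n=\Omega(n^{2-1/\tau})$. Since $\tau>1$, the claim follows.

\emph{The construction for Parts 2 and 3.} Let $ab$ and $cd$ be the two tested pairs in question. Replace each of $a,b,c,d$ by $N=\Theta(n)$ copies, and keep one copy of every other vertex of $H$. These single vertices are joined to each other, and to all copies of $a,b,c,d$, as in $H$. The pairs $a_ib_j$ and $c_id_j$ are edges independently with probability $1/2$. Call such a pair \emph{good} if it has the status required by the pattern.

We divide the nodes between Alice and Bob. Each side also gets a new vertex adjacent to its whole side, and the two new vertices are joined. This makes the network connected. Extra leaves at a new vertex bring the size to exactly $n$.

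\emph{Part 2.} Name the vertices so that $ad,bc\notin E(H)$. Add the matching $\{a_ic_i\}$ if $ac\in E(H)$, and the matching $\{b_jd_j\}$ if $bd\in E(H)$. Alice has the copies of $a$ and $b$, and Bob has the rest. The cut is fixed and has $O(n)$ edges.

With probability $1-o(1)$, both $a_ib_j$ and $c_id_j$ are good for at least $N^2/5$ indices $(i,j)$. Each such index gives an occurrence. One side outputs at least half of them, and so asserts the status of $N^2/10$ random pairs of the other side. Lemma~\ref{l:guess} gives $Tn\log n=\Omega(n^2)$.

\emph{Part 3.} Alice has the copies of $a$ and $b$ and the $H$-neighbors of these two vertices. Since the pairs are far, no copy of $a,b,c,d$ meets the cut, which has $O(1)$ edges.

With probability $1-o(1)$, each side has at least $N^2/3$ good pairs. Any good pair of Alice and any good pair of Bob extend to an occurrence. Either Bob makes an assertion about every good pair of Alice, or he misses one. In the second case Alice outputs all the occurrences that use this pair, and so makes an assertion about every good pair of Bob. Lemma~\ref{l:guess} gives $T\log n=\Omega(n^2)$.
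\end{proof}

Finally, Part 1 is tight up to a logarithmic factor in the clique model for every pattern. Let $x$ be an optimal fractional vertex cover of $J$, and for each $i$ split $V$ into $\lfloor n^{x_i/\tau}\rfloor$ nearly equal intervals. There are at most $n$ cells, so each can be given its own node. Every node then sends and receives $O(n^{2-1/\tau})$ entries of the adjacency matrix. Lenzen's routing~\cite{Lenzen} delivers $n$ words per node in $O(1)$ rounds, so this takes $O(n^{1-1/\tau})$ rounds.

\end{document}
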